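# A Counting Proof of Convergence for the Point-wise Maximum Approach to Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Beuchat, Warrington and Lygeros for their point-wise maximum algorithm. Each iteration maximizes one of finitely many affine functions, and the optimal values of these subproblems interlace with the objective values. Both sequences are therefore eventually constant. The argument needs no bound on the objective, no summation, and no convexity or compactness of the constraint set. It also strengthens the theorem, since the optimality condition holds exactly after finitely many iterations rather than only in the limit. We show by example that the original statement contains a sign misprint, and that its assumptions do not ensure that every subproblem has a maximizer. When maximizers are missing, the same argument recovers all the conclusions using approximate maximizers.

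## I. Introduction

The value function of a stochastic optimal control problem can rarely be computed, but a lower bound on it suffices to certify the quality of a policy. The linear programming approach to approximate dynamic programming (ADP) obtains such bounds by imposing the Bellman inequality on a linear combination of basis functions [2], [3]. Beuchat, Warrington and Lygeros [1] choose each new lower bound so as to increase its point-wise maximum with those already found. This means maximizing a non-smooth convex function, which they do by successive linearization.

Their main result [1, Theorem 3.3] states that this method is monotone, stops for every positive tolerance, and satisfies a necessary optimality condition in the limit. The proof combines sub-differential calculus, a bound derived from the Bellman operator, and an argument by contradiction.

The shortest earlier argument we know for such a statement is that of Journée, Nesterov, Richtárik and Sepulchre [4, Theorem 1]. It bounds each optimality gap by the increase in the objective, and sums these inequalities against an upper bound on the objective. The same argument appears in [5, Theorem 6], in [6], and recently in [7, Theorem 3].

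A second line of work obtains finite convergence from polyhedral structure. Mangasarian [8] treats polyhedral constraint sets, which excludes the semi-definite constraints used in [1]. The closest work to ours is the theory of polyhedral difference-of-convex (DC) programs of Pham Dinh and Le Thi [9], see also [10]. The ideas of interlacing two sequences of values and of exploiting finitely many affine pieces are theirs, developed through conjugate duality. We show that an elementary form of these ideas proves the theorem of [1] directly.

The contributions are:

- We prove the theorem from a single chain of inequalities, for every choice of upper sub-gradients and maximizers. The limit in its conclusion becomes an equality after finitely many iterations.
- We show that the assumptions of [1] do not imply that the subproblems attain their maxima. Under those assumptions alone, we prove the conclusions for a step that can always be carried out and includes the original step as a special case.

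Section II gives the formulation, Section III the proof, and Section IV the example. References to [1] follow its arXiv version.

## II. Dynamic Programming (DP) Formulation

### A. Control Problem and Assumptions

Consider dynamics $g(x,u,\xi)$ on a state space $\mathcal X$, with inputs $u\in\mathcal U$, disturbance $\xi$, stage cost $l\ge0$, discount factor $\gamma\in[0,1)$ and value function $V^*$. Fix basis functions $\phi:\mathcal X\to\mathbb R^K$, samples $x_1,\dots,x_N\in\mathcal X$, and two real-valued lower bounds $\bar V_{\rm obj},\bar V_{\rm con}\le V^*$. The problem considered in [1] is

$$
\max_{\alpha\in\mathcal C}\ f(\alpha),\qquad
f(\alpha)=\frac1N\sum_{i=1}^N\max\{\alpha^\top\phi(x_i),\,\bar V_{\rm obj}(x_i)\}. \tag{1}
$$

Here $\mathcal C$ is a convex set of vectors $\alpha$ that satisfy the Bellman inequality

$$
\alpha^\top\phi(x)\le l(x,u)+\gamma\,\mathbb E\big[\bar V_{\rm con}(g(x,u,\xi))\big]
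\quad\forall x\in\mathcal X,\ u\in\mathcal U. \tag{2}
$$

In [1], $f$ and $\mathcal C$ are written $f_{\rm pwm}$ and $BI(\mathcal A_{\rm con})$, and the following is assumed.

**Assumption 2.1.** The basis functions are continuous, and the first is the constant $1$.

**Assumption 2.2.** For each $i$, the function $\alpha\mapsto\alpha^\top\phi(x_i)$ attains its maximum on $\mathcal C$.

### B. Affine Pieces of the Point-wise Maximum Objective

Choosing one of the two terms in each maximum in (1) gives $f=\max_S p_S$, where $S$ ranges over the subsets of $\{1,\dots,N\}$ and

$$
p_S(\alpha)=\frac1N\Big(\sum_{i\in S}\alpha^\top\phi(x_i)+\sum_{i\notin S}\bar V_{\rm obj}(x_i)\Big). \tag{3}
$$

We call these affine functions *pieces*. A piece $p$ is *active* at $\alpha$ if $p(\alpha)=f(\alpha)$.

The search directions in [1] come from the general upper sub-differential $\partial^+f$, see [11, Definition 8.3]. For continuous $f$, the inclusion $d\in\partial^+f(\alpha)$ means that there are $\beta_n\to\alpha$ and $d_n\to d$ such that, for each $n$,

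$$
f(\beta_n+h)\le f(\beta_n)+d_n^\top h+o(\|h\|)\quad\text{as }h\to0. \tag{4}
$$

We need one standard fact, which we prove from this definition.

**Lemma 2.3.** If $f$ is the maximum of finitely many affine pieces, then every $d\in\partial^+f(\alpha)$ is the gradient of a piece active at $\alpha$.

*Proof.* Some piece $p$ is active at $\beta_n$ for infinitely many $n$, and hence at $\alpha$ by continuity. For these $n$, combining $p\le f$ with (4) gives $(\nabla p-d_n)^\top h\le o(\|h\|)$, which forces $d_n=\nabla p$. Hence $d=\nabla p$. ∎

## III. Approximate Dynamic Programming (ADP)

### A. First-order Method and its Convergence

The method of [1] is as follows.

> **Algorithm 1.** Given $\alpha^{(0)}\in\mathcal C$ and $\epsilon\ge0$, repeat for $k=0,1,\dots$
>
> 1. Choose any $d^{(k)}\in\partial^+f(\alpha^{(k)})$.
> 2. Choose any $\alpha^{(k+1)}\in\arg\max_{\alpha\in\mathcal C}\alpha^\top d^{(k)}$, taking $\alpha^{(k+1)}=\alpha^{(k)}$ if $d^{(k)}=0$.
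> 3. If $f(\alpha^{(k+1)})-f(\alpha^{(k)})<\epsilon$, stop and return $\alpha^{(k+1)}$.

A *run* is a sequence generated by these steps, so it presupposes that the maximizers requested in step 2 exist. Section III-B covers the case where they do not. We write

$$
f_k=f(\alpha^{(k)}),\qquad
G_k=\sup_{\alpha\in\mathcal C}\,(\alpha-\alpha^{(k)})^\top d^{(k)}\ \ge 0 .
$$

The condition $G_k=0$ is necessary for $\alpha^{(k)}$ to be a local maximizer of (1), see Appendix A-B.

**Theorem 3.1.** For any set $\mathcal C\subseteq\mathbb R^K$ and any $\alpha^{(0)}\in\mathcal C$, the sequence $f_k$ is non-decreasing in every run of Algorithm 1. If $\epsilon>0$, the run stops after finitely many iterations. If $\epsilon=0$, there is a $k_0$ such that

$$
f_k=f_{k_0}\quad\text{and}\quad G_k=0\qquad\text{for all }k\ge k_0 .
$$

In particular, $f_k$ converges to a finite value and $G_k\to0$.

*Proof.* By Lemma 2.3, $d^{(k)}$ is the gradient of a piece $p_k$ active at $\alpha^{(k)}$. Step 2 maximizes this piece over $\mathcal C$, so with $M_k=\max_{\mathcal C}p_k$,

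$$
f_k=p_k(\alpha^{(k)})\ \le\ M_k=p_k(\alpha^{(k+1)})\ \le\ f_{k+1}. \tag{5}
$$

There are finitely many pieces, so $M_k$ takes finitely many values. In an infinite run, the chain $f_0\le M_0\le f_1\le M_1\le\cdots$ is therefore eventually constant. From then on $G_k=M_k-f_k=0$ and $f_{k+1}=f_k$. The last equality would stop the run if $\epsilon>0$. ∎

Theorem 3.1 contains every conclusion of [1, Theorem 3.3], once a sign is corrected. The limit there is printed with a minimum over $\mathcal C$ in place of the supremum in $G_k$, and is false in that form (Section IV-B). The appendix of [1] works with $-f$, and the limit it establishes is $G_k\to0$.

We now compare with the earlier arguments. Deriving the theorem by the method of [4]–[7] takes three steps:

1. Show that upper sub-gradients define affine minorants of $f$, so that $G_k\le f_{k+1}-f_k$.
2. Bound $f$ above on $\mathcal C$, which here may be unbounded.
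3. Sum over $k$ and pass to the limit.

Lemma 2.3 and (5) correspond to the first step. The other two are replaced by the observation that a monotone sequence with finitely many values is eventually constant. The proof in [4] is already brief, so the saving lies in the ingredients more than in the length, and it comes with a stronger conclusion. Compared with the finite convergence theory of [9], we need no conjugate functions, no dual program, and no fixed rule for selecting sub-gradients or maximizers.

### B. Subproblems without a Maximizer

Step 2 can always be carried out if $\mathcal C$ is compact, for instance if it is closed and a norm bound is placed on $\alpha$ as suggested in [1]. It is also asserted in [1, Appendix B-D] that Assumption 2.2 is sufficient, but Section IV-A refutes this.

To obtain a result with no further assumption, fix positive numbers $\eta_k\to0$ and relax step 2 to:

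> 2′. Choose any $\alpha^{(k+1)}\in\mathcal C$ with $(\alpha^{(k+1)}-\alpha^{(k)})^\top d^{(k)}\ge\max\{0,\,G_k-\eta_k\}$.

Every choice allowed by step 2 is allowed by step 2′. One may therefore follow Algorithm 1 unchanged and use step 2′ only when no maximizer exists.

**Theorem 3.2.** Under Assumption 2.2, step 2′ can always be carried out. For any $\alpha^{(0)}\in\mathcal C$, the resulting sequence $f_k$ is non-decreasing. If $\epsilon>0$, the algorithm stops after finitely many iterations. If $\epsilon=0$, then $f_k$ converges to a finite value and $G_{k+1}\le\eta_k$ for all large $k$, so $G_k\to0$.

*Proof.* See Appendix A-C. ∎

### C. Discussion and Extensions

The implementation in [1] uses the direction

$$
d=\nabla p_S,\qquad S=\{i:\ \alpha^\top\phi(x_i)\ge\bar V_{\rm obj}(x_i)\}. \tag{6}
$$

This piece is active at $\alpha$ by inspection. For this rule even Lemma 2.3 is unnecessary, and the proof reduces to (5) and the finiteness of the set of pieces.

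The chain (5) also bounds the number of iterations independently of $\epsilon>0$. If iteration $k+2$ is executed, then iteration $k+1$ did not stop, and so

$$
M_k\le f_{k+1}<f_{k+2}\le M_{k+2}.
$$

The even-numbered iterations thus use distinct pieces, and a run has at most $2^{N+1}$ iterations.

Finally, suppose that $G_k=0$ and that there are no ties, meaning that $(\alpha^{(k)})^\top\phi(x_i)\ne\bar V_{\rm obj}(x_i)$ for all $i$. Then $f=p_k$ near $\alpha^{(k)}$, and $\alpha^{(k)}$ maximizes $p_k$ over $\mathcal C$. Hence, in Theorem 3.1, every iterate with $k\ge k_0$ and no ties is a local maximizer of (1).

## IV. Example

One instance shows that both qualifications to [1, Theorem 3.3] are needed. Its stage cost is Rockafellar's example of a convex function whose points of sub-differentiability form a non-convex set [12, §23].

Let $x=(y,z)\in\mathcal X=[0,1]\times[-1,1]$ and $\mathcal U=\{0\}$, with

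$$
g\equiv(1,0),\qquad l(x,0)=\max\{1-\sqrt y,\ |z|\}.
$$

The cost is continuous and non-negative, the spaces are compact, and the transition law is constant, so the standing assumptions of [1] hold. The cost vanishes at the state $(1,0)$, and thus $V^*(x)=l(x,0)$.

Take $\phi(x)=(1,y,z)$, $\bar V_{\rm obj}=\bar V_{\rm con}=0$, and the two samples $(0,\pm1)$. Let $\mathcal C$ be the full solution set of (2), which is closed and convex:

$$
\mathcal C=\big\{(a,b,c):\ a+by+cz\le\max\{1-\sqrt y,\,|z|\}\ \text{ on }\mathcal X\big\}.
$$

Assumption 2.1 is clear. Assumption 2.2 holds because $a\pm c\le1$ on $\mathcal C$, with equality at $(0,0,\pm1)\in\mathcal C$.

### A. Failure of Attainment

For every $\delta>0$ we have $\sqrt y\le\delta+y/(4\delta)$, and therefore

$$
\alpha_\delta=\big(1-\delta,\ -1/(4\delta),\ 0\big)\in\mathcal C .
$$

On the other hand, setting $z=0$ shows that every point of $\mathcal C$ satisfies $a+by\le1-\sqrt y$ for $y\in[0,1]$. This gives $a\le1$. Equality would require $b\le-1/\sqrt y$ for all $y\in(0,1]$, which is impossible. Hence $\sup_{\mathcal C}a=1$ is not attained.

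Near $\alpha^{(0)}=\alpha_{1/2}$ we have $f(a,b,c)=a$, so the only possible direction is $d^{(0)}=(1,0,0)$. Step 2 therefore has no solution at the first iteration. The argument in [1] infers attainment on $\mathcal C$ from attainment on a polyhedron containing $\mathcal C$, and this is the inference that fails.

### B. Sign of the Optimality Condition

Now start at $\alpha^{(0)}=(0,0,1)$. Near this point $f=(a+c)/2$, and $\alpha^{(0)}$ maximizes this piece over $\mathcal C$. For $\epsilon=0$ the constant sequence is thus a run, with $d^{(k)}=(\tfrac12,0,\tfrac12)$ and $G_k=0$.

However, $(-t,0,1)\in\mathcal C$ for all $t\ge0$, so

$$
\inf_{\alpha\in\mathcal C}\,(\alpha-\alpha^{(k)})^\top d^{(k)}=-\infty\quad\text{for all }k .
$$

The minimum printed in [1, Theorem 3.3] must therefore be read as a maximum.

## V. Conclusion

The point-wise maximum algorithm converges because it moves monotonically through the optimal values of finitely many subproblems. This proves the theorem of [1], with its sign corrected, for every run of the algorithm, and gives exact stationarity after finitely many iterations. The same reasoning applies when the subproblems are solved approximately.

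A limitation is that the proof depends on the finite set of samples in (1). For an integral against a continuous measure, or for the general concave objective of the auxiliary result in [1, Appendix B-C], the summation argument of [4] remains the appropriate tool. Our iteration bound is also far larger than the few iterations observed in [1], and explaining that behaviour is left for future work.

## Appendix A. Further Properties of the First-order Method

Nothing in this appendix is used in the proof of Theorem 3.1.

### A. Admissibility of the Direction (6)

For completeness we repeat the observation from [1] that (6) belongs to $\partial^+f(\alpha)$ under Assumption 2.1. Let $e_1$ be the first unit vector. For small $\delta>0$, the function $(\alpha+\delta e_1)^\top\phi$ lies strictly above $\bar V_{\rm obj}$ at the samples in $S$, and strictly below it at the others. Thus $f=p_S$ near $\alpha+\delta e_1$, so (4) holds there with $d_n=\nabla p_S$. Letting $\delta\to0$ gives the claim.

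### B. Necessity of the Optimality Condition

Let $\bar\alpha$ be a local maximizer of $f$ on a convex set $\mathcal C$, and let $d\in\partial^+f(\bar\alpha)$. The piece $p$ given by Lemma 2.3 satisfies

$$
p(\alpha)\le f(\alpha)\le f(\bar\alpha)=p(\bar\alpha)
$$

for all $\alpha\in\mathcal C$ near $\bar\alpha$. A local maximizer of an affine function on a convex set is a global one. Hence $\max_{\alpha\in\mathcal C}(\alpha-\bar\alpha)^\top d=0$.

### C. Proof of Theorem 3.2

By (3) and Assumption 2.2, every piece is bounded above on $\mathcal C$. The suprema of the pieces therefore form a finite set $\mathcal M\subset\mathbb R$. Take $p_k$ from Lemma 2.3 and put $M_k=\sup_{\mathcal C}p_k\in\mathcal M$, so that $G_k=M_k-f_k$ is finite.

If $G_k\le\eta_k$, then $\alpha^{(k+1)}=\alpha^{(k)}$ satisfies step 2′. Otherwise a suitable point exists by the definition of the supremum.

Step 2′ says that $p_k(\alpha^{(k+1)})\ge\max\{f_k,\,M_k-\eta_k\}$. In place of (5) we obtain

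$$
\max\{f_k,\ M_k-\eta_k\}\ \le\ f_{k+1}\ \le\ M_{k+1}. \tag{7}
$$

In particular, $f_k$ is non-decreasing.

Suppose that the algorithm does not stop. For large $k$, the number $\eta_k$ is smaller than the distance between any two distinct elements of $\mathcal M$, and (7) then forces $M_{k+1}\ge M_k$. Thus $M_k$ is eventually equal to some constant $M$. For all large $k$, (7) now gives

$$
0\le G_{k+1}=M-f_{k+1}\le\eta_k .
$$

Hence $f_k\to M$ and $G_k\to0$. Since $f_{k+1}-f_k\to0$, the algorithm can fail to stop only if $\epsilon=0$. ∎
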